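# Debiased Relative Pessimism: Minimax-Optimal Improvement of Arbitrary Baseline Policies with Offline Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a model-based offline RL algorithm that, with high probability, does no worse than a given baseline, and that pays for a large model class only in a lower-order term. Let $\mathcal M$ be a realizable model class, $\Pi$ a policy class and $H$ the effective horizon. If the density ratios of the comparator and the baseline are at most $C$, the algorithm comes within $\epsilon V_{\max}$ of the comparator after

$$O\Big(HC\Big[\frac{\log\min\{|\Pi|,|\mathcal M|\}}{\epsilon^2}+\frac{\log|\mathcal M|}{\epsilon}\Big]\Big)$$

transitions. The best earlier bound we know of is $O(HC\log|\mathcal M|/\epsilon^2)$, even without a baseline. The algorithm needs neither the data distribution nor a class of density ratios. We prove a matching lower bound and show that ordinary version-space pessimism misses this rate for every choice of radius.

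## 1 Introduction

In offline reinforcement learning (RL), a policy must be chosen from a fixed log of transitions that may cover only part of the environment. Model-based pessimism keeps all models that fit the log and optimizes against the worst of them (Uehara and Sun, 2022). When a baseline is already deployed, it is natural to optimize the worst-case *gain* over that baseline (Petrik et al., 2016; Cheng et al., 2022). The ARMOR algorithm of Xie et al. (2022), developed further by Bhardwaj et al. (2023), does this for general model classes. With high probability it does not degrade the baseline, and it competes with every covered policy when the baseline is covered too.

ARMOR's sample complexity is quadratic in the horizon. Wang et al. (2024) obtained a linear, variance-dependent bound for episodic problems with known rewards and no baseline. Both bounds contain $\log|\mathcal M|/\epsilon^2$, the cost of learning the whole model accurately. They charge this cost even when a very large world model is used only to choose between two policies.

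We remove this cost with an algorithm called Debiased Relative Pessimism (DRP). The table lists the number of transitions needed for error $\epsilon V_{\max}$ at constant confidence, up to absolute constants.

| Result | Transitions | Protects a baseline |
|---|---|---|
| Xie et al. (2022); Bhardwaj et al. (2023) | $H^2C\log\lvert\mathcal M\rvert/\epsilon^2$ | yes |
| Wang et al. (2024) | $HC\log\lvert\mathcal M\rvert/\epsilon^2$ | no |
| Theorems 1 and 2 | $HC\big(\log\min\{\lvert\Pi\rvert,\lvert\mathcal M\rvert\}/\epsilon^2+\log\lvert\mathcal M\rvert/\epsilon\big)$ | yes |

Making model error a second-order effect is the idea behind doubly robust policy learning (Athey and Wager, 2021; Foster and Syrgkanis, 2023) and efficient off-policy evaluation (Kallus and Uehara, 2022; Uehara et al., 2021). Those methods need propensities or density ratios that are known or can be learned, and we assume neither. DRP chooses its correction by minimizing a worst-case error over the plausible models, in the spirit of minimax balancing (Kallus, 2018; Hirshberg and Wager, 2021). The exponential form of the correction is taken from Juditsky and Nemirovski (2009). Our main technical step is a second-order simulation lemma whose remainder is small enough to keep the optimal dependence on $H$.

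Finally, we examine the limits of the guarantee. Both of its terms are necessary, and tuning ARMOR cannot achieve it. We also show that ARMOR's bound is tight in terms of its own class-dependent coverage coefficient, so any improvement has to use more information than that coefficient provides.

## 2 Preliminaries

**Markov Decision Process.** We consider discounted MDPs with discount $\gamma\in[0,1)$, horizon $H=1/(1-\gamma)$ and known initial distribution $d_0$. To avoid measurability questions, states, actions and reward values range over countable sets. Write $z=(s,a)$ and $y=(r,s')$, where $r\in[0,1]$. A model $M$ specifies a law $K_M(y\mid z)$, with transition kernel $P_M$ and mean reward $R_M$. We write $K_Mf(z)=\sum_yK_M(y\mid z)f(z,y)$.

Policies are stationary and may be randomized. A policy $\pi$ has value functions $V^\pi_M,Q^\pi_M$, return $J_M(\pi)$ and normalized discounted occupancy $d_M^\pi$. All value functions lie in $[0,V_{\max}]$, with $V_{\max}\ge1$. We drop the subscript for the true model $M^\star$. The squared Hellinger distance to the true model is

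$$h_M^2(z)=\sum_y\Big(\sqrt{K_M(y\mid z)}-\sqrt{K(y\mid z)}\Big)^2\in[0,2].$$

**Offline RL.** The data are $n\ge2$ independent pairs $(z,y)$ with $z\sim\mu$ and $y\sim K(\cdot\mid z)$. The distribution $\mu$ is arbitrary and unknown. The learner has a policy class $\Pi$, a reference policy $\pi_{\rm ref}$ and a model class $\mathcal M$. We write $\Delta_M(\pi)=J_M(\pi)-J_M(\pi_{\rm ref})$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.

**Assumption 1 (Realizability).** $\mathcal M$ is finite and contains $M^\star$.

Xie et al. (2022) describe a model by a pair $(P_M,R_M)$. To put this in our form, replace each logged reward $r$ by a Bernoulli$(r)$ draw and set $K_M=\mathrm{Ber}(R_M)\otimes P_M$. All values are unchanged. The reduction is valid for deterministic rewards, and for noisy rewards that are independent of $s'$ given $z$.

## 3 Debiased Relative Pessimism (DRP)

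DRP builds a version space from half of the data. It uses the other half to correct each remaining model's prediction of each policy's gain. We use the convention $0\cdot\infty=0$.

> **Algorithm 1 (DRP).**
>
> **Input:** data, $\mathcal M$, $\Pi$, $\pi_{\rm ref}$, a radius $\alpha$, and penalties $\beta:\Pi\to(0,\infty]$.
>
> 1. Let $m=\lfloor n/2\rfloor$. Let $\mathcal L(M)$ be the sum of $\log K_M(y\mid z)$ over the first $m$ samples, and set
> $$\mathcal M_\alpha=\{M\in\mathcal M:\ \mathcal L(M)\ge\max_{M'}\mathcal L(M')-\alpha\}.$$
> 2. Call the next $m$ samples $(z_i,y_i)_{i\le m}$. For $\lambda\ge0$ and bounded $f$, put $\Lambda_M(f)=\sum_i\log (K_Me^f)(z_i)$ and
> $$W_\pi(\lambda,f)=\max_{M,M'\in\mathcal M_\alpha}\Big\{\Delta_M(\pi)-\Delta_{M'}(\pi)+\lambda\big[\Lambda_M(-f)+\Lambda_{M'}(f)+2\beta(\pi)\big]\Big\}.$$
> Without looking at the $y_i$, choose for each $\pi$ a pair $(\lambda_\pi,f_\pi)$ such that
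> $$W_\pi:=W_\pi(\lambda_\pi,f_\pi)\le\min\Big\{W_\pi(0,0),\ \inf_{\lambda,f}W_\pi(\lambda,f)+\tfrac1n\Big\}.$$
> 3. Return a policy $\hat\pi\in\Pi$ that maximizes
> $$\underline\Delta(\pi)=\min_{M\in\mathcal M_\alpha}\Big\{\Delta_M(\pi)+\lambda_\pi\Big[\sum_if_\pi(z_i,y_i)-\Lambda_M(f_\pi)-\beta(\pi)\Big]\Big\}.$$

By Cauchy–Schwarz, $\Lambda_M(f)+\Lambda_M(-f)\ge0$, so $W_\pi(\lambda,f)\ge2\lambda\beta(\pi)$. Step 2 is therefore well defined, and it forces $\lambda_\pi=0$ when $\pi=\pi_{\rm ref}$ or $\beta(\pi)=\infty$. If every $\lambda_\pi$ is zero, Step 3 is ARMOR's objective. As for ARMOR, we assume that the maximum is attained, and we make no claim of computational efficiency.

The guarantee uses the following measures of coverage and variance, with $0/0=0$.

**Definition 1 (Concentrability).** Let $w^\pi=d^\pi/\mu$ and $C(\pi)=\sup_zw^\pi(z)$. With $\mathcal E_M=\mathrm{TV}(P_M,P)^2+(R_M-R)^2$, let

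$$\mathfrak C(\pi)=\max_{M\in\mathcal M}\frac{\mathbb E_{d^\pi}\mathcal E_M}{\mathbb E_\mu\mathcal E_M},\qquad \mathfrak C_h(\pi)=\max_{M\in\mathcal M}\frac{\mathbb E_{d^\pi}h_M^2}{\mathbb E_\mu h_M^2}.$$

Both are at most $C(\pi)$. The first is the coefficient of Xie et al. (2022).

**Definition 2 (Variances).** Let $\phi^\pi(z,y)=r+\gamma V^\pi(s')-Q^\pi(z)$, and set

$$\mathbb V(\pi)=H\,\mathbb E_{d^\pi}K\big[(\phi^\pi)^2\big],\qquad \sigma^2(\pi)=H^2\,\mathbb E_\mu K\big[(w^\pi\phi^\pi-w^{\pi_{\rm ref}}\phi^{\pi_{\rm ref}})^2\big].$$

We call $(\alpha,\beta)$ *admissible* for $\delta\in(0,1)$ if

$$\alpha\ge\log(8|\mathcal M|/\delta)\qquad\text{and}\qquad\sum_{\pi\in\Pi}e^{-\beta(\pi)}\le\delta/8.$$

The choice $\beta\equiv\infty$ is available for every $\Pi$.

**Theorem 1 (Absolute performance).** Let Assumption 1 hold, let $(\alpha,\beta)$ be admissible, and fix $\pi^\dagger\in\Pi$. With probability at least $1-\delta$, both of the following hold.

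**(a)** If $C:=C(\pi^\dagger)+C(\pi_{\rm ref})$ is finite, then $\sigma^2(\pi^\dagger)\le12V_{\max}^2HC$ and

$$J(\pi^\dagger)-J(\hat\pi)\lesssim\sigma(\pi^\dagger)\sqrt{\frac{\min\{\alpha,\beta(\pi^\dagger)\}}n}+\frac{V_{\max}HC\alpha}n.$$

**(b)** Whether or not $C$ is finite,

$$J(\pi^\dagger)-J(\hat\pi)\lesssim\sum_{\pi\in\{\pi^\dagger,\pi_{\rm ref}\}}\min\Bigg\{V_{\max}H\sqrt{\frac{\mathfrak C(\pi)\alpha}n},\ \sqrt{\frac{H\mathfrak C_h(\pi)\mathbb V(\pi)\alpha}n}+\frac{V_{\max}H\mathfrak C_h(\pi)\alpha}n\Bigg\}.$$

If there is no baseline, run DRP with $\Delta_M=J_M$. Both parts then hold with all terms involving $\pi_{\rm ref}$ deleted.

For finite $\Pi$, take $\alpha=\log(8|\mathcal M|/\delta)$ and $\beta\equiv\log(8|\Pi|/\delta)$. Part (a) gives

$$\boxed{\ J(\pi^\dagger)-J(\hat\pi)\lesssim V_{\max}\Bigg(\sqrt{\frac{HC\log(8\min\{|\Pi|,|\mathcal M|\}/\delta)}n}+\frac{HC\log(8|\mathcal M|/\delta)}n\Bigg).\ }\tag{1}$$

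Part (b) shows that the earlier guarantees are retained. Its first entry is Theorem 1 of Xie et al. (2022), and its second is the discounted counterpart of the offline bound of Wang et al. (2024). Part (a) improves on them in three ways.

- **Complexity.** The leading term is controlled by $\log|\Pi|$, however large $\mathcal M$ is.
- **Variance.** The factor $\sigma^2(\pi^\dagger)$ is the variance of the difference of the two policies' efficient influence functions (Kallus and Uehara, 2022). It averages the density ratios, as the tabular bound of Yin and Wang (2021) does, and errors shared by the two policies cancel. For example, if $\gamma=0$ and both policies are deterministic, then $\sigma^2(\pi^\dagger)\le\frac C4\Pr_{s\sim d_0}[\pi^\dagger(s)\ne\pi_{\rm ref}(s)]$.
- **Tuning.** Once $\alpha\ge\beta(\pi^\dagger)$, enlarging $\alpha$ changes only the $1/n$ term. ARMOR's analysis pays $\sqrt\alpha$ in its leading term.

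DRP also keeps ARMOR's protection of the baseline, with no additive error and no coverage condition.

**Theorem 2 (Robust policy improvement).** Let Assumption 1 hold and let $\pi_{\rm ref}\in\Pi$. For every admissible $(\alpha,\beta)$, we have $J(\hat\pi)\ge J(\pi_{\rm ref})$ with probability at least $1-\delta$.

The proofs are in Appendix A. Any choice in Step 2 yields a valid lower confidence bound, within $W_\pi$ of the true gain. It therefore suffices to exhibit one good correction, and we build it from $w^\pi\phi^\pi$. The learner does not know this function, but Step 2 finds a correction whose width is at most $1/n$ larger.

## 4 Optimality of the Guarantee

In this section $V_{\max}=H$. A learner may be randomized, may know $\mu$, and may return a policy outside $\Pi$. Its *loss* is $\max_{\pi\in\Pi}J(\pi)-J(\hat\pi)$. As in Section 2, $\mu$ need not be the occupancy of a policy started from $d_0$. The proofs are in Appendix B.

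### 4.1 Can any learner do better?

At constant confidence, no learner improves on (1) in the worst case, even if it ignores the baseline.

**Theorem 3 (Minimax lower bound).** Let $\gamma\ge1/2$ and $C\ge4$, and let $n,j,k$ be positive integers. There are $\mathcal M$, $\Pi\ni\pi_{\rm ref}$ and $\mu$ with the following properties. First, $|\Pi|\le2^j$, $|\mathcal M|\le2^{k+1}$, and $C(\pi)\le C$ for every $\pi\in\Pi$ and every true model in $\mathcal M$. Second, for every learner there is an $M^\star\in\mathcal M$ under which, with probability at least $1/8$,

$$\text{loss}\gtrsim V_{\max}\min\Big\{1,\ \sqrt{\frac{HC\min\{j,k\}}n}+\frac{HCk}n\Big\}.$$

In particular, the term $HC\log|\mathcal M|/n$ is necessary even with two policies and known $\mu$.

### 4.2 Would a better-tuned version space suffice?

One might hope to obtain (1) by shrinking ARMOR's radius. This fails because the maximum likelihood model, which belongs to every version space, can itself be biased.

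**Proposition 4.** Let $\gamma=1/2$, $k\ge34$ and $n\ge5k$. There is a realizable instance with $|\Pi|=2$, $|\mathcal M|=3^k+1$ and $C(\pi)\le5$ for both policies, on which the following holds with probability at least $1/8$. For all $\alpha\ge0$ simultaneously, ARMOR run on all $n$ samples has loss $\frac1{40}\sqrt{k/n}$. So does absolute pessimism over the same version space.

For $k\asymp\sqrt n$ these methods lose order $n^{-1/4}$, while DRP loses $O(n^{-1/2})$.

### 4.3 Can the density ratio be replaced by generalized concentrability?

Bound (1) is false with $\mathfrak C$ in place of $C$. If only $\mathfrak C$ is bounded, the first entry of Theorem 1(b) is already optimal.

**Proposition 5.** Let $\gamma\ge1/2$, $C\ge1$ and $n\ge k\ge1$. There are $\mathcal M$, $\Pi\ni\pi_{\rm ref}$ and $\mu$ with $|\Pi|=2$, $|\mathcal M|=2^k$, and $\mathfrak C(\pi)\le C$ for both policies and every true model, such that the following holds. For every learner there is an $M^\star\in\mathcal M$ under which, with probability at least $3/8$,

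$$\text{loss}\gtrsim V_{\max}\min\{1,H\sqrt{Ck/n}\}.$$

## References

- S. Athey and S. Wager. Policy learning with observational data. *Econometrica*, 2021.
- M. G. Azar, R. Munos and H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- M. Bhardwaj, T. Xie, B. Boots, N. Jiang and C.-A. Cheng. Adversarial model for offline reinforcement learning. *NeurIPS*, 2023.
- C.-A. Cheng, T. Xie, N. Jiang and A. Agarwal. Adversarially trained actor critic for offline reinforcement learning. *ICML*, 2022.
- D. Foster, A. Krishnamurthy, D. Simchi-Levi and Y. Xu. Offline reinforcement learning: fundamental barriers for value function approximation. *COLT*, 2022.
- D. Foster and V. Syrgkanis. Orthogonal statistical learning. *Annals of Statistics*, 2023.
- A. Garsia. *Martingale Inequalities*. Benjamin, 1973.
- D. Hirshberg and S. Wager. Augmented minimax linear estimation. *Annals of Statistics*, 2021.
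- A. Juditsky and A. Nemirovski. Nonparametric estimation by convex programming. *Annals of Statistics*, 2009.
- N. Kallus. Balanced policy evaluation and learning. *NeurIPS*, 2018.
- N. Kallus and M. Uehara. Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. *Operations Research*, 2022.
- G. Li, L. Shi, Y. Chen, Y. Chi and Y. Wei. Settling the sample complexity of model-based offline reinforcement learning. *Annals of Statistics*, 2024.
- M. Petrik, Y. Chow and M. Ghavamzadeh. Safe policy improvement by minimizing robust baseline regret. *NeurIPS*, 2016.
- M. Uehara, M. Imaizumi, N. Jiang, N. Kallus, W. Sun and T. Xie. Finite sample analysis of minimax offline reinforcement learning: completeness, fast rates and first-order efficiency. arXiv:2102.02981, 2021.
- M. Uehara and W. Sun. Pessimistic model-based offline reinforcement learning under partial coverage. *ICLR*, 2022.
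- Z. Wang, D. Zhou, J. C. S. Lui and W. Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994, 2024.
- T. Xie, M. Bhardwaj, N. Jiang and C.-A. Cheng. ARMOR: a model-based framework for improving arbitrary baseline policies with offline data. arXiv preprint, 2022.
- M. Yin and Y.-X. Wang. Towards instance-optimal offline reinforcement learning with pessimism. *NeurIPS*, 2021.
- T. Zhang. From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Annals of Statistics*, 2006.

# Appendix

## A Proofs for Section 3

Throughout, $\bar V=V_{\max}$.

### A.1 Technical Tools

**Lemma 6.** Let $p,q$ be distributions and let $h^2=\sum(\sqrt q-\sqrt p)^2$.

1. If $|f-\mathbb E_pf|\le B$, then $|\mathbb E_qf-\mathbb E_pf|\le2h\sqrt{\mathrm{Var}_pf}+Bh^2$.
2. $\mathrm{TV}(p,q)\le h$.
3. If $|f|\le B$, then $\mathbb E_qf^2\le2\mathbb E_pf^2+2B^2h^2$.

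*Proof.* For part 1, multiply the identity $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$ by $f-\mathbb E_pf$, sum, and apply Cauchy–Schwarz. Part 2 is Cauchy–Schwarz applied to $|q-p|=|\sqrt q-\sqrt p|(\sqrt q+\sqrt p)$. Part 3 follows from $q\le2p+2(\sqrt q-\sqrt p)^2$. ∎

For the next two lemmas, fix $\pi$ and represent discounting by killing. Start a chain $(z_t)_{t\ge0}$ from $d_0$ and $\pi$. At each step it moves according to $P$ and $\pi$ with probability $\gamma$. Otherwise it enters an absorbing state at which all functions vanish.

Let $T$ be the transition operator of this chain and let $G=\sum_{t\ge0}T^t$. Write

$$\langle f\rangle=\mathbb E\sum_tf(z_t)=\mathbb E\,Gf(z_0)=H\,\mathbb E_{d^\pi}f.$$

For a bounded function $q(z)$, write $q(s,\pi)=\mathbb E_{a\sim\pi(s)}q(s,a)$ and $\omega_q^2(z)=\mathrm{Var}(\gamma q(s',\pi)\mid z)$, with the variance taken under $M^\star$. Let $\varsigma^2=K[(\phi^\pi)^2]$.

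The first lemma is a form of the total variance argument (Azar et al., 2013).

**Lemma 7 (Total variance).** Pointwise, $G\omega_q^2\le2G(|q|\,|q-Tq|)$ and $G\varsigma^2\le6\bar V^2$. In particular, $\mathbb V(\pi)\le6\bar V^2$.

*Proof.* Jensen's inequality and $\gamma^2\le\gamma$ give $\omega_q^2\le T(q^2)-(Tq)^2$. We also have $GT(q^2)\le G(q^2)$ and $q^2-(Tq)^2\le2q(q-Tq)$. This proves the first claim.

For $q=Q^\pi$ we have $q-Tq=R$ and $GR=Q^\pi$, so $G\omega_q^2\le2\bar V^2$. Since $\mathrm{Var}(r\mid z)\le R(z)$, we have $\varsigma^2\le2R+2\omega_q^2$. Hence $G\varsigma^2\le2\bar V+4\bar V^2\le6\bar V^2$. ∎

**Lemma 8 (Second-order simulation lemma).** For every model $M$ and policy $\pi$,

$$\Big|J_M(\pi)-J(\pi)-H\,\mathbb E_{d^\pi}K_M\phi^\pi\Big|\le54\,\bar VH\,\mathbb E_{d^\pi}h_M^2.$$

*Proof.* Put $h=h_M$, $\eta=\langle h^2\rangle$, $q=Q_M^\pi-Q^\pi$ and $\omega=\omega_q$. Note that $|q|\le\bar V$. Subtracting the two Bellman equations gives

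$$q-Tq=(K_M-K)\big[r+\gamma V_M^\pi(s')\big]=K_M\phi^\pi+(K_M-K)\big[\gamma q(s',\pi)\big].\tag{2}$$

Moreover $q=G(q-Tq)$, so $J_M(\pi)-J(\pi)=\langle q-Tq\rangle$. Define

$$\psi=2h\omega+4\bar Vh^2,\qquad u=\langle\psi\rangle/\bar V.$$

By Lemma 6(1) with $B=2\bar V$, the two terms on the right of (2) are at most $2h\varsigma+2\bar Vh^2$ and $2h\omega+2\bar Vh^2$ in absolute value. So the left side of the lemma is at most $\bar Vu$, and

$$|q-Tq|\le2h\varsigma+\psi.\tag{3}$$

It remains to show that $u\le54\eta$. Let $N(f)=(\mathbb E\sup_tf(z_t)^2)^{1/2}$ and $\kappa=\bar V\sqrt{6\eta}$.

*Step 1: an embedding inequality.* We use the classical martingale argument for Carleson-type embeddings (see Garsia, 1973). For bounded $f$, let $S_t=\max_{j\le t}f(z_j)^2$ and $S_{-1}=0$. By the Markov property and Lemma 7,

$$\langle\varsigma^2f^2\rangle\le\mathbb E\sum_t\varsigma^2(z_t)S_t=\mathbb E\sum_j(S_j-S_{j-1})\,G\varsigma^2(z_j)\le6\bar V^2N(f)^2.$$

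Cauchy–Schwarz then gives

$$\langle h\varsigma|f|\rangle\le\kappa N(f).\tag{4}$$

*Step 2: the running maximum of $q$.* Let $X=G(h\varsigma)$ and $A=\sum_t(h\varsigma)(z_t)$. The function $X$ is bounded, and $A$ is square integrable because the lifetime of the chain is geometric. Expanding $A^2$ and using the Markov property and (4),

$$\mathbb EA^2\le2\langle h\varsigma X\rangle\le2\kappa N(X).$$

Since $0\le X(z_t)\le\mathbb E[A\mid z_0,\dots,z_t]$, Doob's $L^2$ inequality gives $N(X)^2\le4\mathbb EA^2$. Therefore $N(X)\le8\kappa$.

Next, $G\psi(z_t)$ is a nonnegative supermartingale with initial mean $\bar Vu$. Hence $\Pr[\sup_tG\psi(z_t)>x]\le\bar Vu/x$, and

$$N(\min\{\bar V,G\psi\})^2\le\int_0^{\bar V}2x\cdot\frac{\bar Vu}x\,dx=2\bar V^2u.$$

By (3) and $|q|\le\bar V$, we have $|q|\le2X+\min\{\bar V,G\psi\}$. Thus

$$N(q)\le16\kappa+\bar V\sqrt{2u}.\tag{5}$$

*Step 3: solving for $u$.* Combining Lemma 7 with (3), (4) and (5),

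$$\langle\omega^2\rangle\le4\langle h\varsigma|q|\rangle+2\bar V\langle\psi\rangle\le\bar V^2\big(384\eta+4\sqrt{12\eta u}+2u\big)\le\bar V^2(408\eta+4u).$$

The definition of $u$, Cauchy–Schwarz and the AM–GM inequality now give

$$u\le2\sqrt{\eta(408\eta+4u)}+4\eta\le29\eta+\frac{408\eta+4u}{25}.$$

Since $u$ is finite, this rearranges to $21u\le1133\eta$. Hence $u\le54\eta$. ∎

### A.2 Guarantees about the Version Space

From now on $(\alpha,\beta)$ is admissible. Let $\varepsilon^2=3\alpha/m$, and define the nonrandom set

$$\mathcal B=\{M\in\mathcal M:\mathbb E_\mu h_M^2\le\varepsilon^2\}.$$

The following likelihood argument is standard (Zhang, 2006).

**Lemma 9.** With probability at least $1-\delta/4$, we have $M^\star\in\mathcal M_\alpha\subseteq\mathcal B$.

*Proof.* Let $D_M=\mathcal L(M)-\mathcal L(M^\star)$. Since $\mathbb Ee^{D_M}\le1$, we have $\Pr[D_M>\alpha]\le e^{-\alpha}$. If none of these events occurs, then $M^\star\in\mathcal M_\alpha$.

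For $M\notin\mathcal B$,

$$\mathbb Ee^{D_M/2}=\big(1-\tfrac12\mathbb E_\mu h_M^2\big)^m\le e^{-3\alpha/2}.$$

Hence $\Pr[M\in\mathcal M_\alpha]\le\Pr[D_M\ge-\alpha]\le e^{-\alpha}$. The total failure probability is at most $2|\mathcal M|e^{-\alpha}\le\delta/4$. ∎

### A.3 Guarantees about the Correction

**Lemma 10 (Validity).** Outside an event of probability $\delta/4$, if $M^\star\in\mathcal M_\alpha$, then

$$\Delta(\pi)-W_\pi\le\underline\Delta(\pi)\le\Delta(\pi)\qquad\text{for all }\pi\in\Pi.$$

*Proof.* The claim is immediate when $\lambda_\pi=0$, so consider only policies with $\beta(\pi)<\infty$. Condition on the first half of the data and on $z_1,\dots,z_m$. Then each $f_\pi$ is fixed, and the $y_i$ are independent with laws $K(\cdot\mid z_i)$.

For either sign, $\exp\big(\pm\sum_if_\pi(z_i,y_i)-\Lambda_{M^\star}(\pm f_\pi)\big)$ has mean one. Apply Markov's inequality and a union bound. Except with probability $2\sum_\pi e^{-\beta(\pi)}\le\delta/4$, all these policies satisfy

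$$-\Lambda_{M^\star}(-f_\pi)-\beta(\pi)\le\sum_if_\pi(z_i,y_i)\le\Lambda_{M^\star}(f_\pi)+\beta(\pi).$$

Taking $M=M^\star$ in Step 3 and using the right inequality gives $\underline\Delta(\pi)\le\Delta(\pi)$. The left inequality gives

$$\underline\Delta(\pi)\ge\min_{M'\in\mathcal M_\alpha}\Big\{\Delta_{M'}(\pi)-\lambda_\pi\big[\Lambda_{M^\star}(-f_\pi)+\Lambda_{M'}(f_\pi)+2\beta(\pi)\big]\Big\}\ge\Delta(\pi)-W_\pi.\qquad∎$$

**Lemma 11 (Width).** Fix $\pi$ and a nonrandom function $g(z,y)$ with $Kg=0$ and $|g|\le B$, where $B>0$. Put

$$\sigma_g^2=\mathbb E_\mu Kg^2,\qquad\rho=\max_{M\in\mathcal B}\big|\Delta_M(\pi)-\Delta(\pi)-\mathbb E_\mu K_Mg\big|.$$

Outside an event of probability $\delta/2$, if $\mathcal M_\alpha\subseteq\mathcal B$, then

$$W_\pi\le8\sigma_g\sqrt{\frac{\min\{\alpha,\beta(\pi)\}}m}+\frac{52B\alpha}m+2\rho+\frac1n.$$

*Proof.* Write $\beta=\beta(\pi)$. Suppose first that $\beta>\alpha$. Lemma 6(1) and Cauchy–Schwarz give $|\mathbb E_\mu K_Mg|\le2\sigma_g\varepsilon+B\varepsilon^2$ for $M\in\mathcal B$. Thus

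$$W_\pi\le W_\pi(0,0)\le2\rho+4\sigma_g\varepsilon+2B\varepsilon^2,$$

which implies the claim.

Now suppose that $\beta\le\alpha$, and let $\hat{\mathbb E}$ denote the average over $z_1,\dots,z_m$. Since $Kg=0$, Lemma 6(2) gives $|K_Mg|\le\min\{B,2Bh_M\}$. For each $M\in\mathcal B$, Bernstein's inequality shows that, except with probability $2e^{-\alpha}$,

$$\big|(\hat{\mathbb E}-\mathbb E_\mu)K_Mg\big|\le\sqrt{\frac{8B^2\varepsilon^2\alpha}m}+\frac{4B\alpha}{3m}\le\frac{7B\alpha}m.\tag{6}$$

A variable $U\in[0,b]$ satisfies $\mathbb Ee^{U/b}\le e^{2\mathbb EU/b}$. Hence $\hat{\mathbb E}U\le2\mathbb EU+b\alpha/m$ except with probability $e^{-\alpha}$. Applied to $Kg^2$, and to $h_M^2$ for each $M\in\mathcal B$, this gives

$$\hat{\mathbb E}Kg^2\le2\sigma_g^2+\frac{B^2\alpha}m,\qquad\hat{\mathbb E}h_M^2\le\frac{8\alpha}m.$$

By Lemma 6(3), it follows that

$$\hat{\mathbb E}K_Mg^2\le4\sigma_g^2+\frac{18B^2\alpha}m.\tag{7}$$

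So (6) and (7) hold for all $M\in\mathcal B$, except with probability $(3|\mathcal M|+1)e^{-\alpha}\le\delta/2$.

For $0<t\le1/B$, take $f=tg$ and $\lambda=1/(mt)$. Since $e^x\le1+x+x^2$ on $[-1,1]$,

$$\lambda\Lambda_M(\pm f)\le\pm\hat{\mathbb E}K_Mg+t\,\hat{\mathbb E}K_Mg^2.$$

By (6), $\Delta_M(\pi)-\hat{\mathbb E}K_Mg$ is within $\rho+7B\alpha/m$ of $\Delta(\pi)$ for every $M\in\mathcal B$. Together with (7), this gives

$$W_\pi(\lambda,f)\le2\rho+\frac{50B\alpha}m+8t\sigma_g^2+\frac{2\beta}{mt}.$$

Choose $t=\min\{1/B,\sqrt{\beta/m}/(2\sigma_g)\}$. The last two terms then sum to at most $8\sigma_g\sqrt{\beta/m}+2B\beta/m$. The claim follows from $\beta\le\alpha$ and the choice made in Step 2. ∎

### A.4 Proof of Main Theorems

*Proof of Theorem 1.* Work on the events of Lemmas 9 and 10. Then

$$\Delta(\hat\pi)\ge\underline\Delta(\hat\pi)\ge\underline\Delta(\pi^\dagger)\ge\Delta(\pi^\dagger)-W_{\pi^\dagger},$$

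so $J(\pi^\dagger)-J(\hat\pi)\le W_{\pi^\dagger}$.

(a) Apply Lemma 11 to $\pi^\dagger$ with

$$g=H\big(w^{\pi^\dagger}\phi^{\pi^\dagger}-w^{\pi_{\rm ref}}\phi^{\pi_{\rm ref}}\big).$$

We have $Kg=0$ and $\sigma_g=\sigma(\pi^\dagger)$, and we may take $B=2\bar VHC$. Lemma 8, applied to both policies, gives $\rho\le54\bar VHC\varepsilon^2=162\bar VHC\alpha/m$. Therefore

$$J(\pi^\dagger)-J(\hat\pi)\le8\sigma(\pi^\dagger)\sqrt{\frac{\min\{\alpha,\beta(\pi^\dagger)\}}m}+\frac{429\,\bar VHC\alpha}m.$$

The three lemmas fail with total probability at most $\delta$, and $m\ge n/3$. For the variance, Lemma 7 gives

$$\sigma^2(\pi^\dagger)\le2H\big[C(\pi^\dagger)\mathbb V(\pi^\dagger)+C(\pi_{\rm ref})\mathbb V(\pi_{\rm ref})\big]\le12\bar V^2HC.$$

(b) We have

$$W_{\pi^\dagger}\le W_{\pi^\dagger}(0,0)\le2\sum_{\pi\in\{\pi^\dagger,\pi_{\rm ref}\}}\max_{M\in\mathcal B}|J_M(\pi)-J(\pi)|.$$

Fix $M\in\mathcal B$ and one of the two policies $\pi$. The middle expression in (2) is at most $|R_M-R|+\bar V\,\mathrm{TV}(P_M,P)\le\bar V\sqrt{2\mathcal E_M}$ in absolute value. Lemma 6(2) gives $\mathcal E_M\le2h_M^2$. Hence

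$$|J_M(\pi)-J(\pi)|\le\bar VH\sqrt{2\mathfrak C(\pi)\,\mathbb E_\mu\mathcal E_M}\le2\bar VH\sqrt{\mathfrak C(\pi)}\,\varepsilon.$$

Alternatively, let $\eta=H\mathbb E_{d^\pi}h_M^2\le H\mathfrak C_h(\pi)\varepsilon^2$. Lemmas 6(1) and 8 give

$$|J_M(\pi)-J(\pi)|\le2\sqrt{\mathbb V(\pi)\eta}+56\bar V\eta.$$

These are the two entries of the minimum. Without a baseline, the same proof applies with every reference term omitted. ∎

*Proof of Theorem 2.* Since $\lambda_{\pi_{\rm ref}}=0$ and $\Delta_M(\pi_{\rm ref})=0$ for all $M$, we have $\underline\Delta(\pi_{\rm ref})=0$. On the events of Lemmas 9 and 10,

$$J(\hat\pi)-J(\pi_{\rm ref})\ge\underline\Delta(\hat\pi)\ge\underline\Delta(\pi_{\rm ref})=0.\qquad∎$$

## B Proofs for Section 4

All constructions share the following conventions.

- The actions are $\{0,1\}$, and $\pi_{\rm ref}$ always plays $0$.
- The states $\top$ and $\bot$ are absorbing, with rewards $1$ and $0$. Other rewards are zero unless stated otherwise.
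- At a state where we do not distinguish the actions, both have the same effect, and $\mu$ and all policies in $\Pi$ use action $0$. The class $\Pi$ consists of all deterministic choices at the remaining states.

In Theorem 3 and Proposition 5 we draw the true model uniformly from $\mathcal M$. A probability bound under this prior implies the same bound for some fixed model.

**Lemma 12.** Let $L\sim\mathrm{Bin}(n,p)$ with $p\le k/(3n)$, and let $u_1,\dots,u_L$ be independent and uniform in $\mathbb F_2^k$. For fixed $v$, the probability that some nonempty subfamily sums to $v$ is at most $1/4$.

*Proof.* Each such sum is uniform. So the probability is at most

$$2^{-k}(\mathbb E2^L-1)\le2^{-k}(e^{k/3}-1)\le2^{-k/2}-2^{-k}\le\tfrac14.\qquad∎$$

*Proof of Theorem 3.* We give one family for each term. The theorem follows by using the family whose term is larger.

*The square-root term.* This is an Assouad argument, similar to tabular lower bounds such as that of Li et al. (2024). Let $l=\min\{j,k\}$ and $\epsilon=\frac18\min\{1,\sqrt{lHC/n}\}$. The initial state is uniform on $\{1,\dots,l\}$, and models are indexed by $\theta\in\{\pm1\}^l$.

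At state $i$, action $0$ leads to $\top$ with probability $1/2$, and action $1$ with probability $1/2+\theta_i\epsilon$. Otherwise the next state is $\bot$. Set $\mu(i,a)=1/(lHC)$ and split the remaining mass equally between $\top$ and $\bot$. Each of these two states receives at least $1/4$, so $C(\pi)\le C$.

The loss is $\gamma H\epsilon Z$, where $Z\in[0,1]$ is the probability that $\hat\pi$ plays the worse action, averaged over $i$. If two models differ in one coordinate, the KL divergence between their data laws is at most

$$\frac n{lHC}\cdot\frac{4\epsilon^2}{1/4-\epsilon^2}\le\frac12.$$

By Pinsker's inequality, their total variation distance is at most $1/2$. The two expected error probabilities at that coordinate therefore sum to at least $1/2$. Averaging gives $\mathbb EZ\ge1/4$, and so $\Pr[Z\ge1/8]\ge1/8$. On that event the loss is at least $H\epsilon/16$.

*The linear term.* We hide the outcome of an action in an intermediate layer of states, an idea related to the planted-subset construction of Foster et al. (2022). Using parities keeps the model class small.

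Let $p=\min\{1,kHC/(9n)\}$. The initial state is $s_0$ with probability $p$, and $\bot$ otherwise. The intermediate states are the pairs $(u,x)\in\mathbb F_2^k\times\mathbb F_2$. In the model indexed by $(\theta,b)\in\mathbb F_2^k\times\mathbb F_2$:

- Action $0$ at $s_0$ leads to $\top$ with probability $\gamma/2$, and to $\bot$ otherwise.
- Action $1$ at $s_0$ leads to $(u,\theta\cdot u+b)$, with $u$ uniform.
- State $(u,x)$ leads to $\top$ if $x+\theta\cdot u=1$, and to $\bot$ otherwise.

The two policies have returns $p\gamma^2H/2$ and $p\gamma^2Hb$. The loss is thus $p\gamma^2HZ/2$, where $Z$ is the probability that $\hat\pi$ plays the worse action at $s_0$.

Set $\mu(s_0,a)=p/(HC)$, and give each intermediate state mass $2^{-k}p/(HC)$. These masses total $4p/(HC)\le1/2$. Split the rest equally between $\top$ and $\bot$. Then $C(\pi)\le C$ in every model.

Only samples at $(s_0,1)$ or at intermediate states depend on the model, and their total mass is $3p/(HC)\le k/(3n)$. A sample of the first type reveals $(u_i,\theta\cdot u_i+b)$. A sample of the second type reveals $(u_i,x_i,\theta\cdot u_i+x_i)$. The types, the $u_i$ and the $x_i$ are independent of $(\theta,b)$, and the $u_i$ are independent and uniform.

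By Lemma 12 with $v=0$, the $u_i$ are linearly independent with probability at least $3/4$. Given any such vectors, the bits $\theta\cdot u_i$ are independent and uniform, so the data are independent of $b$. Hence $\Pr[Z\ge1/2]\ge3/8$. On that event the loss is at least $pH/16$. ∎

*Proof of Proposition 4.* Let $\eta=\frac1{40}\sqrt{k/n}$. The initial state is $s_0$, and there are $k$ unreachable states $1,\dots,k$. Each of these $k+1$ states leads to $\top$ or $\bot$. The class consists of $M^\star$ and models $M_\xi$ for $\xi\in\{0,\frac12,1\}^k$, with the following probabilities of moving to $\top$.

| Model | $(s_0,0)$ | $(s_0,1)$ | state $i$ |
|---|---|---|---|
| $M^\star$ | $\frac12-\eta$ | $\frac12$ | $\frac12$ |
| $M_\xi$ | $\frac12-\eta$ | $\frac12-2\eta$ | $\xi_i$ |

Since $\gamma H=1$, the entries for $s_0$ are also the returns of the two policies. Set $\mu(s_0,a)=1/5$ and $\mu(i)=1/n$, and split the rest equally between $\top$ and $\bot$. Then $C(\pi)\le5$. All models have the same rewards, so ARMOR's fitting criterion reduces to the transition log-likelihood.

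Let $L\le k$ count the states $i$ that are sampled exactly once. Then $\mathbb EL=k(1-1/n)^{n-1}\ge k/e$, so

$$\Pr[L\ge k/8]\ge\frac{1/e-1/8}{7/8}\ge\frac14.$$

Choose $\xi_i$ to match the observed outcome at those states, and set $\xi_i=1/2$ elsewhere. On the unreachable states, this model gains $L\log2$ in log-likelihood over $M^\star$.

Let $D$ be the log-likelihood advantage of $M^\star$ on the samples at $(s_0,1)$. It does not depend on $\xi$. The chi-square divergence of $\mathrm{Ber}(1/2)$ from $\mathrm{Ber}(1/2-2\eta)$ is at most $32\eta^2$, so $\mathbb Ee^D\le e^{32n\eta^2}=e^{k/50}$. Hence

$$\Pr[D\ge(k/8)\log2]\le e^{-k/16}\le\tfrac18.$$

With probability at least $1/8$, therefore, the likelihood maximizer is some $M_\xi$, and it lies in the version space for every $\alpha\ge0$. The worst-case return of action $1$ is then $1/2-2\eta$, while action $0$ has return $1/2-\eta$ in all models. Both methods choose action $0$ and lose $\eta$. ∎

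*Proof of Proposition 5.* Let $p=k/(3n)$ and $\epsilon=\min\{1,\sqrt{Cp/2}\}$. Models are indexed by $\theta\in\mathbb F_2^k$.

The initial state $s_0$ has reward $1$. Action $\theta_1$ stays at $s_0$. The other action moves to $\bot$ with probability $\epsilon$ and otherwise stays. Each $u\in\mathbb F_2^k$ is an unreachable state that gives reward $\theta\cdot u\in\{0,1\}$ and leads to $\bot$. The distribution $\mu$ spreads mass $p$ uniformly over these states and puts the rest on $\bot$.

Any two distinct parities disagree on half of $\mathbb F_2^k$. So every $M\ne M^\star$ has $\mathbb E_\mu\mathcal E_M=p/2$, while $\mathbb E_{d^\pi}\mathcal E_M\le\epsilon^2$. This gives $\mathfrak C(\pi)\le C$.

By Lemma 12, with probability at least $3/4$ the first unit vector lies outside the span of the sampled $u_i$. In that case $\theta_1$ is uniform given the data. So, with probability at least $3/8$, the returned policy plays the wrong action with some probability $Z\ge1/2$. Its loss is then

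$$H-\frac1{1-\gamma+\gamma\epsilon Z}=H\,\frac{\gamma H\epsilon Z}{1+\gamma H\epsilon Z}\ge\frac H2\min\Big\{1,\frac{H\epsilon}4\Big\}\gtrsim H\min\Big\{1,H\sqrt{\frac{Ck}n}\Big\}.\qquad∎$$
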